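# Limits on Validating Matchings That Reuse Their Verified Matches

Claude

*Autonomous unpublished manuscript*

**Abstract.** Le et al. validate a matching algorithm that uses all of its verified matches by comparing it with a holdout algorithm. We show how far their recall bound can be improved for three standard ways of using $t$ verified nodes. For greedy matching, their bound can fall short of the true recall by a constant, while the best possible shortfall has order $t^{-1/2}$. For entity resolution by transitive closure, their bound can fall short by order $t^{-1/3}$, and we attain the lower limit $t^{-1/2}$ up to a factor $\ln\ln t$, for all clusterings and entity sizes. For percolation matching, we construct networks of polynomial size on which recall is nearly one, yet no valid bound does appreciably better than one that ignores the data.

## 1 Introduction

Verified matches are expensive, so it is tempting to use them twice: once to improve a matching and once to measure it. In network reconciliation, a verified match frees other nodes from a wrong partner, or seeds a percolation process [1], [2]. In entity resolution, it merges clusters of records. Each use can change the matches of many unverified nodes.

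Le et al. [3] give probably approximately correct (PAC) bounds that allow this reuse. Their withhold-and-gap (WAG) method, also studied in [4], validates a holdout algorithm and subtracts its rate of disagreement with the complete algorithm. Their bounds are always valid, but they come with no guarantee of being close to the truth. For bounds on entity resolution from a separate validation set, see [5].

General learning theory gives partial answers. Leave-one-out estimates are accurate for stable algorithms [6], [7], but one verified node can change most of a greedy matching or merge any number of clusters. Campi and Garatti [8] bound risk by the size of a compressed sample. For transitive closure, the natural compressed sample is a spanning forest, whose size divided by $t$ can far exceed the missed recall. Gastpar et al. [9] exhibit learners whose risk cannot be estimated, but do not consider matching algorithms.

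This paper compares WAG with the best of all valid bounds, including bounds that know the algorithm and have unlimited computation. We measure *slack*, the expected amount by which a bound falls below the true recall. The table gives worst-case slack for failure probability $\delta$ and a large population, with $L=\ln(1/\delta)$.

| Algorithm | WAG, any holdout size | Best valid bound |
|---|---|---|
| Greedy matching | at least $1/40$ | $\Theta(\sqrt{L/t})$ |
| Transitive closure | $\Omega((L/t)^{1/3})$ | $\Omega(\sqrt{L/t})$ and $O(\sqrt{L/t}\,\ln\ln t)$ |
| Seeded percolation | at least $1-\delta-o(1)$ | $1-\delta-o(1)$ |

The main technical result is that the learning curve of transitive closure has no steep stretch. Its proof adapts the cluster exploration of Aizenman, Kesten, and Newman [10] and Hutchcroft's use of random marks [11]. Those works bound the probability that two large clusters meet. We need a second moment for the size of their interface, on an arbitrary hypergraph.

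Section 2 gives definitions and two standard inequalities. Sections 3 and 4 develop bounds for greedy matching and transitive closure. Section 5 proves the lower bounds. Section 6 gives extensions, and Section 7 lists open questions.

## 2 Slack and Bounds for Sums

Let $X$ be a set of $N$ nodes, each with at least one true match. The network data and true matches are fixed. Let $S$ be a uniformly random size-$t$ subset of $X$, whose true matches are revealed. Let $r(U,x)$ be the fraction of the true matches of $x$ that the algorithm finds when the verified set is $U$. Its recall is
$$R(U)=\frac1N\sum_{x\in X}r(U,x).$$

A *valid bound* is a function $b$ of the network data, the verified matches, and independent random bits, such that $\Pr\{b>R(S)\}\le\delta$ for every choice of true matches. Its *slack* is $\mathbb E(R(S)-b)_+$.

We assume $\delta\le1/20$ and $\max(16,L)\le t\le N/8$, except that the probability statements in Theorems 1 and 2 hold for all $\delta\in(0,1)$. Implied constants are absolute. Our slack guarantees include a term $t/N$, which is absorbed when $N\ge t^{3/2}$.

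### 2.1 Withhold and Gap

WAG selects a holdout size $1\le s\le t$ and a uniformly random training set $D\subset S$ of size $t-s$. Let $\Delta$ be the fraction of nodes that have a match under $D$ that they lose under $S$. We use two properties of the bound $b$ in [3, Theorem 2], with total failure probability $\delta$:

- **(W1)** $b\le b_0$, where $b_0$ is computed from $r(D,x)$ at $s$ randomly chosen nodes of $S$, and $\Pr\{b_0>R(D)\}\le\delta$.
- **(W2)** $b\le R(D)-\Delta$ with probability at least $1-\delta$.

### 2.2 Exponential Bounds

**Lemma 1.** (a) Let $\xi_i\in\{0,1\}$ have conditional mean $q_i$ given the past, and let $a_i\in\{0,1\}$ be determined by the past. For $|\theta|\le1/2$,
$$\exp\Big(\theta\sum_{i\le n}a_i(\xi_i-q_i)-\theta^2\sum_{i\le n}a_i\xi_i\Big)$$
is a supermartingale.

(b) Let $\ell=\ln(2/\delta)$ and $v\ge4\ell$. Suppose $\mathbb Ee^{\theta Z}\le e^{v\theta^2}$ for $0\le\theta\le1/2$. Then $\mathbb E[Z_+\mid A]\le2\sqrt{v\ell}$ for every event $A$ of probability at least $\delta$.

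*Proof.* For (a), $\theta-\theta^2\le\ln(1+\theta)$, so a factor with $a_i=1$ has conditional mean at most $(1+\theta q_i)e^{-\theta q_i}\le1$. For (b), Jensen's inequality gives $e^{\theta\mathbb E[Z_+\mid A]}\le2e^{v\theta^2}/\delta$. Take $\theta=\sqrt{\ell/v}$. ∎

## 3 Validation for Sequential Algorithms

In this section the true matching is an injection $T:X\to Y$. Say that a pair $(x,y)$ *involves* $u\in X$ if $x=u$ or $y=T(u)$.

A *sequential algorithm* repeatedly proposes a pair of unmatched nodes. If the pair involves no node of $S$, it is accepted. Otherwise the algorithm instead adopts $(u,T(u))$ for each $u\in S$ that the pair involves. When proposals end, it adopts the remaining verified pairs. Proposals may depend on the network data and on earlier outcomes in any way, but not otherwise on $S$.

*Greedy matching* first adopts all verified pairs. It then scans a fixed list of candidate pairs, accepting each pair whose nodes are both unmatched. The sequential algorithm that scans the same list has the same output. Indeed, in both versions a pair that involves no verified node is accepted exactly when it is disjoint from the earlier accepted pairs of that kind.

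Let $\hat A$ be the fraction of nodes $u\in S$ for which $(u,T(u))$ is proposed. One run computes it.

**Theorem 1 (Sequential Recall).** Let $\epsilon=7\sqrt{\ln(2/\delta)/t}$. For every sequential algorithm, each of
$$R(S)\ge\hat A-\epsilon,\qquad R(S)\le\hat A+\epsilon+2t/N$$
holds with probability at least $1-\delta$. So $\hat A-\epsilon$ is valid and has slack $O(\sqrt{L/t}+t/N)$.

The method resembles progressive validation [12], with the order chosen by the algorithm. Also, the verified pairs that are never proposed form a compressed sample in the sense of [8]. The explicit bounds there are for independent samples and have an extra term of order $\sqrt{\ln t/t}$, which the following proof avoids.

*Proof.* Fix $T$ and any random bits of the algorithm. List the nodes $u_1,\dots,u_N$ in the order in which proposals first involve them. Put never-involved nodes last, and break ties by a fixed order. Let $\xi_i=\mathbf 1\{u_i\in S\}$. Let $a_i=1$ if the first proposal involving $u_i$ is $(u_i,T(u_i))$, and $a_i=0$ otherwise.

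Both $u_i$ and $a_i$ are functions of $\xi_1,\dots,\xi_{i-1}$. So $\xi$ is uniform over sequences with $t$ ones. Each verified node is involved at most once, so $t\hat A=\sum a_i\xi_i$.

Let $A=\sum a_i/N$. If $a_i=1$, then $u_i$ is matched correctly. Any other correctly matched node is either verified or shares its first proposal with a verified node. There are at most $t$ of each kind, so
$$A\le R(S)\le A+2t/N.$$

It remains to bound $t(\hat A-A)=\sum a_i(\xi_i-p)$, where $p=t/N$. Let $\ell=\ln(2/\delta)$. We may assume $t\ge4\ell$, since otherwise $\epsilon>1$.

Let $Q_j$ count the ones in the last $j$ positions. Then $\xi_i$ has conditional mean $q_i=Q_j/j$, where $j=N-i+1$. Put $j_0=\lceil4\ell/p\rceil$ and $M=\sum_{i\le N-j_0}a_i(\xi_i-q_i)$. For either sign,
$$\pm t(\hat A-A)\le\pm M+\sum_{j>j_0}\frac{(\pm(Q_j-pj))_+}{j}+pj_0+(\pm(Q_{j_0}-pj_0))_+.$$

By Lemma 1(a), part (b) applies to $\pm M$ with $v=t$. It applies to $\pm(Q_j-pj)$ with $v=pj$, because a hypergeometric moment generating function is at most the corresponding binomial one [13, Theorem 4]. So, given any event of probability at least $\delta$, the right side has mean at most
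$$2\sqrt{t\ell}+4\big(\sqrt{t\ell}-\sqrt{pj_0\ell}\big)+pj_0+2\sqrt{pj_0\ell}\le6\sqrt{t\ell}+1\le t\epsilon.$$
Here we used $4\ell\le pj_0\le4\ell+1$. Hence each event $\{\pm(\hat A-A)>\epsilon\}$ has probability below $\delta$. Integrating the second tail bound in the theorem gives the slack. ∎

## 4 Validation for Transitive Closure

Now let $X$ be partitioned into true entities, so the true matches of a node are the other nodes in its entity. Start from any *base clustering* computed without $S$. Verifying a node merges all clusters that meet its entity. The algorithm matches all pairs within each resulting cluster.

This algorithm is *monotone*: $r(U,x)$ is nondecreasing in $U$ and equals one for $x\in U$. Define the leave-$m$-out estimate
$$V_m=\mathbb E[\,r(S\setminus B,x)\mid S\,],$$
where $B$ is a uniform size-$m$ subset of $S$ and $x$ is uniform in $B$. It depends only on observed data.

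A single holdout of size $k$ has a penalty of order $\sqrt{L/k}$. For monotone algorithms, averaging over holdouts reduces this to order $L/k+k/t$. The proof averages a nonnegative test statistic over data splits, as in [14].

**Theorem 2 (Monotone Recall).** For every monotone algorithm and integer $1\le k<t/8$, with probability at least $1-\delta$,
$$R(S)\ge V_{8k+1}-\frac{8k}{t}-\frac{2L+2}{k}.$$

*Proof.* Order $S$ randomly as $x_1,\dots,x_t$, and let $S_i$ be the first $i$ nodes. Define
$$W=\prod_{i=t-k}^{t-1}\big(1+r(S_i,x_{i+1})\big),\qquad F=\mathbb E[W\mid S].$$
Given $x_1,\dots,x_i$, the next node is uniform outside $S_i$. Nodes inside $S_i$ have recall one, so $r(S_i,x_{i+1})$ has conditional mean at most $R(S_i)$. Thus $W/\prod_i(1+R(S_i))$ has mean at most one. Since $R(S_i)\le R(S)$, so does $F/(1+R(S))^k$. By Markov's inequality and $F^{1/k}\le2$, with probability at least $1-\delta$,
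$$1+R(S)\ge e^{-L/k}F^{1/k}\ge F^{1/k}-2L/k.\tag{1}$$

Next, fix $S$ and bound $F$ from below. For $U\subseteq S$, let $\lambda(U)$ be the mean of $r(U\setminus\{x\},x)$ over $x\in U$. Read backward, the random order deletes uniformly chosen nodes. Suppose we instead delete $x$ from the current set $U$ with probability
$$\frac{1+r(U\setminus\{x\},x)}{|U|\,(1+\lambda(U))},$$
producing $U_0=S,U_1,\dots,U_k$. Summing over deletion sequences gives
$$F=\mathbb E\prod_{i=0}^{k-1}(1+\lambda(U_i)).$$

Generate these deletions by drawing nodes uniformly from $S$, with replacement, and tossing a fair coin for each draw. If the drawn node $x$ is still present, delete it on heads, and delete it with probability $r(U\setminus\{x\},x)$ on tails. Stop deleting after $k$ deletions.

Let $G$ be the event that the first $8k$ draws include $k$ distinct nodes with heads. Until $k$ such nodes appear, each draw supplies a new one with probability at least $1/4$. By the Chernoff bound, $\Pr\{G^c\}\le e^{-k/4}\le2/k$.

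Pad the nodes of the first $8k$ draws at random to form a set $B\subset S$ of size $8k$. By symmetry, $B$ is uniform. On $G$, all deleted nodes lie in $B$, so monotonicity gives
$$\lambda(U_i)\ge\Lambda:=\frac1t\sum_{x\in S\setminus B}r\big(S\setminus(B\cup\{x\}),x\big).$$
Since $\mathbb E\Lambda=(1-8k/t)V_{8k+1}$, Jensen's inequality yields
$$F^{1/k}\ge1+\mathbb E[\Lambda\mathbf 1_G]\ge1+V_{8k+1}-8k/t-2/k.$$
Combine this with (1). ∎

Theorem 2 is useful if removing $8k+1$ verified nodes costs little recall. A general monotone algorithm can lose all of its recall this way. The next theorem rules that out for transitive closure. The appendix contains its proof.

**Theorem 3 (Learning Curve).** Verify each node independently with probability $p\le1/2$, and let $\varphi(p)$ be the expected recall of transitive closure. For all base clusterings and all entities,
$$p\,\varphi'(p)=O(\ln\ln(16+pN)).$$

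**Theorem 4 (Closure Recall).** Transitive closure has a valid bound with slack
$$O\big(\sqrt{L/t}\,\ln\ln t+t/N\big).$$

*Proof.* Let $k=\lceil\sqrt{Lt}\rceil$ and $m=8k+1$. If $m>t/8$, then $L/t$ exceeds an absolute constant, and $b=0$ suffices. Otherwise let $b$ be the bound from Theorem 2.

Let $\rho(i)$ be the expected recall with $i$ uniformly chosen verified nodes. It is nondecreasing. Put $p_-=(t-3m)/N$ and $p_+=(t+2m)/N$, and couple binomial sample sizes $N_-\le N_+$ with these probabilities. Since $m^2\ge t$, Chebyshev's inequality gives
$$\Pr\{N_->t-m\}\le1/4,\qquad\Pr\{N_+<t\}\le5/16.$$
So, by Theorem 3,
$$\tfrac7{16}\big(\rho(t)-\rho(t-m)\big)\le\varphi(p_+)-\varphi(p_-)=O\big((m/t)\ln\ln t\big).$$

The mean of $V_m$ is the expected recall at an unverified node when $t-m$ nodes are verified. This is at least $\rho(t-m)-t/N$. Hence $\mathbb E(R(S)-b)$ has the stated order.

Finally, Theorem 2 with failure probability $\delta e^{-u}$ gives $\Pr\{b-R(S)>2u/k\}\le\delta e^{-u}$. So $\mathbb E(b-R(S))_+\le2\delta/k$. The slack is the sum of these two expectations. ∎

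## 5 Lower Bounds

### 5.1 Greedy Matching and Transitive Closure

**Theorem 5 (Least Slack).** Let $N$ be a multiple of $8t$. In each case below, there are network data such that every bound of the stated kind has the stated slack for some true matching.

(a) For greedy matching and for transitive closure, every valid bound has slack at least $\frac1{24}\sqrt{L/t}$.

(b) For transitive closure, WAG has slack at least $\frac1{30}(L/t)^{1/3}$, for every $s$.

(c) For greedy matching, WAG has slack at least $1/40$, for every $s$.

*Proof.* For (a) and (b), divide $X$ into $2t$ equal groups, each either *good* or *bad*.

- For closure, a group consists of two equal base clusters. Its entities are fixed pairs within the clusters if it is good, and fixed pairs across them if it is bad.
- For greedy matching, the candidate pairs of a group form a bijection onto its own part of $Y$. The truth is this bijection if the group is good, and a fixed derangement of it otherwise.

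A group with no verified node has recall one if good and zero if bad. Under closure, a group with a verified node has recall one.

For (a), put $s=t$, $D=S$, and $b_0=b$. For (b), use (W1). In both cases, $b_0$ depends on the truth only through the types of at most $s$ groups that meet $S$. Call these types, the sample positions, and the random bits the *view*.

Let $\epsilon=\frac14\min(1,\sqrt{L/s})$. Make groups good independently, with probability $1/2$ under $P_0$ and $1/2+\epsilon$ under $P_1$. Given the view, $R(D)$ is a constant plus $1/(2t)$ times a binomial count over at least $t$ groups. Let $\mu$ be its conditional mean under $P_0$. This is also a median, so validity implies $P_0\{b_0>\mu\}\le2\delta$.

The relative entropy of the view under $P_1$ with respect to $P_0$ is at most $4s\epsilon^2\le L/4$. By the data processing inequality,
$$P_1\{b_0>\mu\}\le\frac{L/4+\ln2}{L-\ln2}\le\frac23.$$
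Under $P_1$, the conditional mean of $R(D)$ is at least $\mu+\epsilon/2$. Therefore
$$\mathbb E_1(R(D)-b_0)_+\ge\epsilon/6.\tag{2}$$
Some truth attains this average, which proves (a).

For (b), under $P_1$ each node of $S\setminus D$ is the only verified node of a bad group with probability at least $1/8$. Also $0\le R(S)-R(D)\le s/(2t)$. Discarding the event $b_0>R(D)$ shows that the average slack is at least
$$\Big(\frac18-\delta\Big)\frac{s}{2t}\ge\frac{s}{30t}.$$
By (2), it is also at least $\frac1{24}\min(1,\sqrt{L/s})$. The larger of the two is at least $\frac1{30}(L/t)^{1/3}$.

For (c), give each node in the first half of $X$ its true match as its only candidate. Give all nodes in the second half the same false candidates $y_1,\dots,y_{N/2}$, which are true matches of no node. List pairs lexicographically, so that the $j$th unverified node of the second half takes $y_j$. Then $R(S)\ge R(D)\ge1/2$.

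With probability at least $1/4$, the set $S\setminus D$ meets the third quarter of $X$. Every node of the last quarter outside $D$ then changes partner, so $\Delta\ge1/8$. By (W2), the slack is at least $(1/4-\delta)/8\ge1/40$. ∎

### 5.2 Percolation

We use percolation matching [1] with threshold two, restricted to pairs whose node data agree. Each node has a name, and the *candidates* for $x\in X$ are the nodes of $Y$ with its name. A *witness* for $(x,y)$ is a matched pair $(u,v)$ with $u$ adjacent to $x$ and $v$ adjacent to $y$.

The algorithm starts from the verified pairs. While some unmatched node has an unmatched candidate with two witnesses, it matches one such pair, in any order.

**Theorem 6 (Percolation Recall).** For every $t$ and $\eta\in(0,1)$, there are two networks of size polynomial in $t/\eta$ with the following property. For every valid bound $b$, there is a true matching such that
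$$\Pr\{R(S)\ge1-\eta\ \text{ and }\ b\le\eta\}\ge1-\delta-\eta.$$

Thus the worst-case slack approaches $1-\delta$. The bound that ignores the data, returning one with probability $\delta$ and zero otherwise, does as well. The construction makes percolation decode Shamir's secret sharing scheme [15]. Simulating circuits by percolation is a known technique [16].

*Proof.* **Rules.** Give the nodes of $X$ distinct names, and make the first network complete. The witnesses for a candidate then correspond to its matched neighbors in the second network.

Candidates carry values, and a matched node of $X$ *holds* the value of its partner. A *rule* for $x$ has the form "if $u$ holds $\alpha$ and $v$ holds $\beta$, take $\gamma$," with $u,v,x$ distinct. We implement it as a candidate for $x$ with value $\gamma$. This candidate is adjacent to every candidate of $u$ with value $\alpha$ and every candidate of $v$ with value $\beta$. There are no other edges. A rule fires *properly* if both premises hold when it is matched.

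**Networks.** Take the least prime $q\ge6t^2/\eta^2$. For each $a\in\mathbb F_q$, create a block of $n$ *data nodes*. Add the following *helper nodes* and rules.

1. A node *on* takes 1 if any two data nodes hold values.
2. The *reader* of block $a$ takes $c\in\mathbb F_q$ if *on* holds 1 and some data node of the block holds $c$. It takes $\bot$ if *on* and *done* hold 1.
3. A monotone circuit makes *done* take 1 once $t$ readers hold values in $\mathbb F_q$. An AND gate uses its two inputs as premises. An OR gate pairs each input with *on*.
4. A circuit of two-input gates, with one rule per pair of input values, interpolates the readers. For each $a$, its output $e_a$ takes $f(a)$, where $f$ is the polynomial of degree below $t$ through the $t$ values read. A chain of AND gates makes *ready* take 1 once all readers and all $e_a$ hold values.
5. Nodes $o_a,o'_a$ take $c$ if *ready* holds 1 and $e_a$ holds $c$. Nodes $g_a,g'_a$ take $c$ if $o_a,o'_a$ both hold $c$. Each data node of block $a$ takes $c$ if $g_a,g'_a$ both hold $c$.

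Counting and interpolation have such circuits of polynomial size. So the number $h$ of helpers is polynomial in $q$ and independent of $n$. Set $n=\lceil6th/\eta\rceil$.

Each helper's true match is an extra, isolated candidate. A function $\tau:\mathbb F_q\to\mathbb F_q$ specifies the rest of the truth: each data node of block $a$ matches its candidate with value $\tau(a)$.

**The run.** Let $G$ be the event that $S$ consists of data nodes from distinct blocks. Then $\Pr\{G^c\}\le th/N+t^2/q\le\eta/3$. We claim that on $G$ every data node of block $a$ ends with value $f(a)$, where $f$ interpolates the verified values.

Up to and including the first match of an $o$-node, every rule fires properly. To see this by induction, note that the premise nodes of a properly fired rule are already matched. So a candidate for an unmatched node gets witnesses only from its own two premise nodes, one from each. The only exception is a candidate for a $g$-node, which may have one verified neighbor. One witness is not enough while the $o$-nodes are unmatched.

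The circuits therefore run as described, and the algorithm cannot stop before it matches an $o$-node. At that time *on*, *ready*, and all readers are matched, and each $e_a$ holds $f(a)$.

Call a candidate from item 5 for block $a$ *wrong* if its value differs from $f(a)$. The first wrong candidate to be matched could have only one witness, from *ready*. So none is matched. The candidates with value $f(a)$ gain two witnesses in turn, which proves the claim.

**Two distributions.** Under $P_1$, let $\tau$ be a uniform polynomial of degree below $t$. Under $P_0$, let it be a uniform function. Any $t$ values of $\tau$ are independent and uniform in both cases, so $b$ has the same distribution under both.

Under $P_0$, expected recall given $G$ is at most $(t+1)/q$. By Markov's inequality, $P_0\{R(S)>\eta\}\le2\eta/3$. Validity gives $P_0\{b>\eta\}\le\delta+2\eta/3$, and the same holds under $P_1$.

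Under $P_1$, the event $G$ implies $f=\tau$, so $R(S)\ge1-h/N\ge1-\eta$. The stated probability bound holds on average over $\tau$, hence for some $\tau$. ∎

## 6 Extensions

### 6.1 Precision and Nodes Without Matches

Suppose only the nodes in $X'\subseteq X$ have true matches. For transitive closure, the other verified nodes merge nothing. Condition on $|S\cap X'|$ and apply Section 4 to $X'$. Computing the bound does not require $|X'|$.

For a sequential algorithm, retire a verified node with no true match when it is first proposed. The proof of Theorem 1 then bounds the fraction of $X$ that is correctly matched. Multiplying by the known ratio $N/|C|$, where $C$ is the output matching, bounds precision.

### 6.2 Percolation with Verification on Arrival

Theorem 6 depends on using verified matches as initial seeds. Suppose percolation instead starts from seeds based on node data and consults a verified match when a proposal first involves it. This is a sequential algorithm, even if each adopted pair then serves as a witness. Theorem 1 validates it with no holdout and no disagreement term.

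## 7 Discussion

The cost of reusing verified matches depends on how they are used. In order of slack, reuse is free for greedy matching and costs at most a factor $\ln\ln t$ for transitive closure. For seeded percolation, it can make validation impossible. The positive results assume that the candidate list or base clustering is computed without $S$. Our constants are not optimized, so the hypergeometric bounds of [3] may be tighter at moderate sample sizes.

We have not determined whether the factor $\ln\ln t$ is necessary, and we have not treated precision under transitive closure. It would also be interesting to find the optimal slack for maximum-weight matching constrained to contain the verified pairs. That algorithm is not monotone, and it revises earlier choices, so neither of our validation arguments applies.

## References

[1] L. Yartseva and M. Grossglauser, "On the performance of percolation graph matching," *COSN*, 2013.

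[2] N. Korula and S. Lattanzi, "An efficient reconciliation algorithm for social networks," *PVLDB*, 2014.

[3] Y. Le, E. Bax, N. Barbieri, D. Garcia Soriano, J. Mehta, and J. Li, "Validation of matching," arXiv:1411.0023.

[4] E. Bax and Y. Le, "Some theory for practical classifier validation," arXiv:1510.02676.

[5] M. Barnes, K. Miller, and A. Dubrawski, "Performance bounds for pairwise entity resolution," arXiv:1509.03302.

[6] L. Devroye and T. Wagner, "Distribution-free inequalities for the deleted and holdout error estimates," *IEEE Trans. Inf. Theory*, 1979.

[7] S. Chatterjee, P. Diaconis, and S. Holmes, "Estimating the size of a set using cascading exclusion," arXiv:2508.05901.

[8] M. Campi and S. Garatti, "Compression, generalization and learning," *JMLR*, 2023.

[9] M. Gastpar, I. Nachum, J. Shafer, and T. Weinberger, "Which algorithms have tight generalization bounds?" arXiv:2410.01969.

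[10] M. Aizenman, H. Kesten, and C. Newman, "Uniqueness of the infinite cluster and continuity of connectivity functions for short and long range percolation," *Comm. Math. Phys.*, 1987.

[11] T. Hutchcroft, "Locality of the critical probability for transitive graphs of exponential growth," arXiv:1808.08940.

[12] A. Blum, A. Kalai, and J. Langford, "Beating the hold-out: Bounds for K-fold and progressive cross-validation," *COLT*, 1999.

[13] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *JASA*, 1963.

[14] V. Vovk, "A note on data splitting with e-values," arXiv:2008.11474.

[15] A. Shamir, "How to share a secret," *Comm. ACM*, 1979.

[16] E. Goles, P. Montealegre-Barba, and I. Todinca, "The complexity of the bootstraping percolation and other problems," *Theoret. Comput. Sci.*, 2013.

## Appendix: Proof of Theorem 3

Call verified nodes *open* and the others *closed*. Let $K_x$ be the final cluster of $x$, and let $n(K)$ count the open nodes in a cluster $K$. A node *touches* $K$ if its entity meets $K$. An open node touches only its own cluster.

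For distinct clusters, let $w(K,K')$ be $p$ times the number of nodes that touch both. Put $w(K,K)=0$. Draw $x$ uniformly from $X$ and $y$ uniformly from its true matches. Opening one node joins two clusters exactly when it touches both. So differentiating $\varphi$ node by node (the Margulis–Russo formula) gives
$$(1-p)\,p\,\varphi'(p)=\mathbb E\,w(K_x,K_y).\tag{3}$$
We split the right side according to $\min(n(K_x),n(K_y))$.

**No open nodes.** Suppose $u$ nodes touch the base cluster of $x$. If $n(K_x)=0$, they are all closed and $K_x$ is that base cluster. This case contributes at most $pu(1-p)^u\le1$. The same holds for $y$.

**Reduction to a second moment.** For $j\ge0$, let $d=2^j$. Let $I_j$ be the contribution to (3) when the minimum lies in $[d,2d)$. Mark each node independently with probability $1/(2d)$, and call a cluster *green* if it contains a marked open node.

When $K_x\ne K_y$, let $K$ be the one with fewer open nodes, breaking ties in favor of $K_x$, and let $K'$ be the other. Given the open nodes and $(x,y)$, the probability that $K'$ is green and $K$ is not is at least
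$$\Big(1-\frac1{2d}\Big)^{2d}\Big(1-\Big(1-\frac1{2d}\Big)^{d}\Big)\ge\frac{1-e^{-1/2}}4\ge\frac1{11}.$$

For a cluster $K$ that is not green, let $g(K)$ be $p$ times the number of nodes that touch both $K$ and a green cluster. On the event above, $w(K,K')\le g(K)$. Moreover, $x$ is itself one of these $g(K)/p$ nodes, because its entity contains $x$ and $y$. Therefore
$$I_j\le\frac{11}{pN}\,\mathbb E\sum_Kg(K)^2,$$
where the sum is over clusters that are not green and have $d\le n(K)<2d$. Each contains at least $d$ open nodes. Let $E_z$ be the event that $K_z$ is such a cluster. Then
$$I_j\le\frac{11}{dN}\sum_{z\in X}\mathbb E\big[g(K_z)^2\mathbf 1_{E_z}\mid z\text{ open}\big].\tag{4}$$

**Two explorations.** Fix $z$, and condition on its being open and on the marks. For an independent Bernoulli($p$) sequence with partial sums $\sigma_i$, define its *deviation* as
$$\max\{|\sigma_i-pi|:\sigma_i<2d\}.$$

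First, explore $K_z$ directly. Start with the base clusters that $z$ touches. Reveal the other nodes that touch the current cluster one at a time, merging whenever one is open. This reveals all $m$ nodes other than $z$ that touch $K_z$, of which $n(K_z)-1$ are open. Extend the outcomes with fresh bits to an independent Bernoulli($p$) sequence, and let $Z$ be its deviation. On $E_z$,
$$|pm-(n(K_z)-1)|\le Z.$$

Second, start again with the same configuration. Reveal all marked nodes and explore all green clusters. Then explore $K_z$, revealing only nodes not yet seen. Let $m'$ be the number revealed in this last stage. Its outcomes, extended with fresh bits, also form an independent Bernoulli($p$) sequence. Let $Z'$ be its deviation.

Every open node revealed before the last stage lies in a green cluster. So on $E_z$, the last stage still finds $n(K_z)-1$ open nodes, and
$$|pm'-(n(K_z)-1)|\le Z'.$$
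The last stage skips every node counted by $g(K_z)$. Hence, on $E_z$,
$$g(K_z)\le p(m-m')\le Z+Z'.\tag{5}$$

**Summing over scales.** By Lemma 1(a) and the maximal inequality for nonnegative supermartingales,
$$\Pr\{Z\ge u\}\le2\exp(-\theta u+2d\theta^2)\qquad(0<\theta\le1/2).$$
Let $h=\ln(j+2)$, which is at most $d$. Take $\theta=\frac12\sqrt{h/d}$ and $u_0=5\sqrt{dh}$. Then $\Pr\{Z\ge u_0+v\}\le2e^{-2h-\theta v}$, so
$$\mathbb E(Z-u_0)_+^2\le\frac{4e^{-2h}}{\theta^2}\le\frac{24d}{(j+2)^2}.$$
The same holds for $Z'$. By (5), on $E_z$,
$$g(K_z)^2\le12u_0^2+3(Z-u_0)_+^2+3(Z'-u_0)_+^2.$$
It follows that
$$\frac1d\,\mathbb E\big[g(K_z)^2\mathbf 1_{E_z}\mid z\text{ open}\big]\le300\ln(j+2)\Pr\{2^j\le n(K_z)<2^{j+1}\mid z\text{ open}\}+\frac{144}{(j+2)^2}.$$

The events on the right are disjoint as $j$ varies, and $\mathbb E[n(K_z)\mid z\text{ open}]\le1+pN$. By Jensen's inequality, the sum over $j$ is at most
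$$300\ln\big(2+\log_2(1+pN)\big)+93.$$
Substituting into (4) and (3), with $p\le1/2$, proves the theorem. ∎
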